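# Commitment, memory and co-action equilibria in a minority game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the co-action minority game of Sasidevan and Dhar, the agents in a restaurant choose a common shift probability, and patient agents do better than by random choice. This choice is evaluated as if it also bound every later group of the same size. We ask what remains if a group decides only its own next move. With one day of memory, as in the original model, we prove that nothing remains once the odd number $N$ of agents is large enough. For every discount parameter $\lambda<1$, all groups of two or more agents toss fair coins, and everyone gets exactly the pay-off of random choice. A second day of the attendance record changes the answer. For large $N$ and a horizon $1/(1-\lambda)\simeq h\sqrt{2\pi N}$ with fixed $h>3/4$, we construct an exact equilibrium without commitment whose inefficiency is at most $N^{-1/2+\varepsilon}$, for any fixed $\varepsilon>0$. For fixed $h<1/2$, no length of attendance record brings the inefficiency of such equilibria below $1-o(1)$.

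## I. Introduction

The minority game [1] is a standard setting in which to ask whether selfish agents can share a resource without communicating. An odd number of agents choose daily between two restaurants, and those in the less crowded one win. Probabilistic win-stay lose-shift rules give many more winners than random choice [2,3]. It is harder to explain why rational agents would follow such rules.

Sasidevan and Dhar [4] proposed an explanation, called co-action. Agents in the same restaurant have the same information, so they reach the same decision, and they optimize with this in mind. The resulting strategy switches from random choice to win-stay lose-shift as the future time horizon grows. For large $N$, such a switch was found at a horizon of order $N^{3/4}$. Co-action has since been applied to the iterated prisoner's dilemma [5]. Rajpal and Dhar [6] showed how agents with unlimited memory, who maximize their long-time average pay-off, can reach a perfectly efficient cycle.

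The optimization in [4] makes two assumptions. An agent's choice is shared by her present companions, and it is also shared by all future groups of the same size, including groups that she will be playing against. In this paper we keep the first assumption and drop the second. To our knowledge, the effect of doing so has not been studied. We find that for large $N$ every strategy switch disappears, however patient the agents are. We then show that, at horizons of order $\sqrt N$, one more day of memory can replace the commitment.

The distinction between choosing a plan and choosing today's action is an old one [7], familiar also from the absent-minded driver [8]. Our solution concept is the usual perfect equilibrium, with each day's groups as the players. Folk theorems for individual players in the minority game, also with bounded recall, are proved in [9]. The known anti-folk theorems for large populations (see [10]) rest on a single player's deviation being hard to see. Here a whole restaurant deviates, and the obstruction is that one day of memory cannot hold a long enough punishment. We borrow the idea of examining the worst continuation pay-off from Abreu [11], and that of temporary punishments triggered by a noisy signal from Green and Porter [12].

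Sec. II recalls the model, and Sec. III exhibits the problem for three agents. Sec. IV defines the equilibrium and states our results. Sec. V treats the pay-off of a single day. The three theorems are proved in Secs. VI–VIII, and Sec. IX lists what is left open.

## II. The co-action minority game

There are $N=2M+1$ agents. We represent the choice of agent $j$ by a spin $x_j$, equal to $+1$ for restaurant A and $-1$ for B, and put $S=\sum_jx_j$. She gets pay-off 1 if $x_jS<0$, and 0 otherwise. Future pay-offs are discounted by $\lambda\in[0,1)$ per day.

A *strategy with memory $m$* gives an agent's shift probability as a function of the last $m$ attendances of the restaurant she is now in. Thus strategies use only the public record and treat the two restaurants alike. Agents randomize independently. For $m=1$, the case studied in [4], a strategy is a list $(p_1,\dots,p_N)$, where $p_j$ is used in the state $C_j$ of being in a restaurant with $j$ people.

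Under random choice, whose averages we denote by $E_0$, the daily pay-off is $W_{rand}=\frac12-\delta$, where

$$
\delta=\binom{N-1}{M}2^{-N}\simeq(2\pi N)^{-1/2},\qquad E_0|S|=2N\delta .
$$

The inefficiency parameter of [4] is $\eta=(\langle|S|\rangle-1)/(2N\delta-1)$, with the average taken in the steady state. It is 1 for random choice and 0 for the best possible split. We measure the horizon by

$$
h=\delta/(1-\lambda).
$$

## III. The problem of commitment

Take $N=3$, with $p_1=0$ and $p_3=1/2$ as in [4], and write $p_2=p$. In [4], $p$ is varied on all days at once. The optimum lies below $1/2$ for $\lambda>0$, and tends to 0 as $\lambda\to1$.

Suppose that a losing pair may use $p'$ today, while $p$ is used afterwards. Let $d_1$ and $d_3$ be the total discounted advantages of being in $C_1$ or $C_3$ tomorrow rather than in $C_2$. The pair maximizes $p'(1-p')d_1+p'^2d_3$. The transition probabilities give

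$$
d_1=1+\lambda(1-p)(1-2p)d_1,\qquad d_3=\tfrac{\lambda}{4}\left[(1-2p)^2d_1+(1-4p^2)d_3\right].
$$

So $d_1>0$, and the derivative of the pair's pay-off at $p'=p$ is

$$
(1-2p)\,d_1\,\frac{4-\lambda+2\lambda p}{4-\lambda+4\lambda p^2}.
$$

This is positive whenever $p<1/2$. Each losing pair would like the other pairs to show restraint, and would gain by showing less itself.

## IV. Day-by-day equilibrium

After an attendance record $\omega$, let A and B hold $a$ and $b$ agents. Their choices are described by the means $u$ and $v$ of their spins tomorrow. For $m=1$, $u=1-2p_a$ and $v=2p_b-1$. From now on $x_j$ and $S$ refer to tomorrow, and agent 1 is a marked agent now in A.

Let $w_A(u,v)$ be her probability of winning tomorrow, minus $W_{rand}$. Let $V_\pm(\omega)$ be the expected discounted sum of such excess pay-offs for an agent now in A or B, when the strategy is followed. If her group uses $u$ for this one move, she gets

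$$
F_A(u,v)=w_A(u,v)+\lambda E_{u,v}\,V_{x_1}(\omega S),
$$

where $\omega S$ is the extended record. Define $w_B$ and $F_B$ in the same way.

A strategy is a *day-by-day equilibrium* if, after every record, the prescribed $u$ maximizes $F_A(\cdot,v)$ and the prescribed $v$ maximizes $F_B(u,\cdot)$ on $[-1,1]$. An empty restaurant imposes no condition.

**Theorem 1.** *There is an $N_0$ such that, for all odd $N\ge N_0$ and all $\lambda\in[0,1)$, the day-by-day equilibria with memory one are exactly the strategies with*

$$
p_2=p_3=\dots=p_N=\tfrac12,\qquad p_1\text{ arbitrary}.
$$

*In each of them the expected daily pay-off from every state is $W_{rand}$, and $\eta=1$.*

**Theorem 2.** *Fix $h>3/4$ and $0<\gamma<1/10$. For all sufficiently large odd $N$, with $\lambda=1-\delta/h$, there is a day-by-day equilibrium with memory two that has $\eta\le N^{-1/2+3\gamma}$.*

**Theorem 3.** *Fix $h_0<1/2$. As $N\to\infty$, day-by-day equilibria with $h\le h_0$ and any memory, finite or not, satisfy $E|S|\ge(1-o(1))\,2N\delta$ after every record, uniformly. Hence $\eta\ge1-o(1)$ in any steady state.*

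We will use the population average $G=(aV_++bV_-)/N$. Summing over the agents gives

$$
G(\omega)=\Delta(\omega)+\lambda E\,G(\omega S),\qquad \Delta=\delta-\frac{E|S|}{2N}<\delta. \tag{1}
$$

## V. The pay-off on the next day

Throughout, $c$ and $C$ denote positive constants that may change from line to line, and $N$ is large.

### A. Standard estimates

Let $T$ be a sum of independent spins, with mean $\bar T$ and variance $\sigma^2$. Its characteristic function has modulus at most $\exp(-\frac12\sigma^2\sin^2\varphi)$. Its law is unimodal, with a mode within 2 of $\bar T$ [13]. Therefore

$$
\Pr(T=t)\le\frac{C}{\sigma+|t-\bar T|}, \tag{2}
$$

and the first and second differences of $\Pr(T=t)$, in steps of 2, are $O(\sigma^{-2})$ and $O(\sigma^{-3})$.

The local and global central limit theorems hold uniformly as $\sigma\to\infty$. In particular, with $\mathcal N$ a standard Gaussian,

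$$
E|T|=E|\bar T+\sigma\mathcal N|+o(\sigma). \tag{3}
$$

Put $\operatorname{sgn}0=0$. If $T$ has $N-1$ spins, all with non-negative means, then

$$
E\operatorname{sgn}T\ge c\min(1,\bar T/\sqrt N). \tag{4}
$$

Indeed, the derivative of the left side with respect to the mean of $x_j$ is $\frac12\Pr(|T-x_j|=1)$. This is non-negative, and it is at least $c/\sqrt N$ while $\bar T\le\sqrt N$.

### B. Marginal pay-offs

Let $T_{i,j}$ be a sum of $i$ spins of mean $u$ and $j$ spins of mean $v$. Let $\pi_{i,j}=\Pr(T_{i,j}=0)$, taken as zero if an index is negative. Conditioning on the other agents gives

$$
w_A=\delta-\tfrac12\pi_{a-1,b}-\tfrac u2\,E\operatorname{sgn}T_{a-1,b}. \tag{5}
$$

Write $\Psi_A=-2\partial_uw_A$ and $\Psi_B=-2\partial_vw_B$.

**Lemma 1.** *We have*

$$
\Psi_A=E\operatorname{sgn}T_{a-1,b}+\frac{(a-1)b}{N-1}(u-v)\,\pi_{a-2,b-1}, \tag{6}
$$

*and, for $a,b\ge1$,*

$$
\Psi_A-\Psi_B=\frac{(a-1)(b-1)}{N-1}(u-v)\left(\pi_{a-2,b-1}+\pi_{a-1,b-2}\right). \tag{7}
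$$

*Proof.* Differentiate $E[x_1\operatorname{sgn}S]$ with respect to the mean of each spin of group A. Spin 1 contributes $E\operatorname{sgn}T_{a-1,b}$. Each of the other $a-1$ contributes $e_A=E[x\,\mathbf 1(T_{a-1,b}=0)]$, where $x$ is an A-spin in this sum. If $b=0$, then $e_A=0$.

Otherwise define $e_B$ with a B-spin in place of $x$. Then $(a-1)e_A+be_B=0$, and conditioning on one spin of each kind gives $e_A-e_B=(u-v)\pi_{a-2,b-1}$. This proves (6).

Next,

$$
E\operatorname{sgn}T_{a,b-1}-E\operatorname{sgn}T_{a-1,b}=\tfrac12(u-v)\Pr(|T_{a-1,b-1}|=1).
$$

Counting the spins whose removal leaves a tie, we get

$$
\tfrac{N-1}{2}\Pr(|T_{a-1,b-1}|=1)=(a-1)\pi_{a-2,b-1}+(b-1)\pi_{a-1,b-2}.
$$

Subtracting from (6) its analogue for B now gives (7). ∎

### C. What a group can secure

**Lemma 2.** *Let $u=0$. For every $v$ there is an $\alpha\in[0,1]$ such that $w_A(0,v)=(1-\alpha)\delta$, and agent 1 reaches each state $C_j$ with at least $\alpha$ times its probability under random choice.*

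*Proof.* Let $T=T_{a-1,b}$. The ratio of $\Pr(T=t)$ to its value under random choice is

$$
\Lambda(t)=E_0\Big[\prod_{j\in B}(1+vx_j)\,\Big|\,T=t\Big].
$$

By reflection we may take $v\ge0$. Write each factor as $(1-v)+2v\,\mathbf 1(x_j=1)$ and expand. This expresses $\Lambda$ as a non-negative combination of the functions $\binom{M+t/2}{r}$, so $\Lambda$ is convex.

Put $\alpha=\Lambda(0)$. The state of agent 1 is determined by $x_1T$. Since $x_1$ is an independent fair sign, the corresponding ratio for $x_1T=t$ is $\frac12[\Lambda(t)+\Lambda(-t)]\ge\alpha$. Summing the probabilities gives $\alpha\le1$. Finally $\pi_{a-1,b}=2\delta\alpha$, and we use (5). ∎

In an equilibrium, the option of tossing coins thus gives $\inf V\ge\lambda\inf V$. Hence $V\ge0$.

The next lemma says that predictable play is tempting to exploit. Let

$$
R=\frac aN\max_{u'}w_A(u',v)+\frac bN\max_{v'}w_B(u,v').
$$

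**Lemma 3.** *For all $a,b,u,v$,*

$$
1-\frac{\operatorname{Var}S}{N}\le\frac{a|u|+b|v|}{N}\le2R+\frac{2|ES|}{N}+8N^{-1/3}.
$$

*Proof.* The first inequality holds because $\operatorname{Var}S=N-au^2-bv^2$.

Let $z=\min(a,b|v|)$, so that $z\ge a|u|-|ES|$. If $z>N^{2/3}$, choose $u'$ opposite in sign to $v$, with $a|u'|=z-N^{2/3}$. By Chebyshev's inequality, $T_{a-1,b}$ then has the sign of $v$ except with probability at most $N^{-1/3}$. Eq. (5) gives

$$
\frac aN\max_{u'}w_A\ge\frac z{2N}-2N^{-1/3}.
$$

If $z\le N^{2/3}$, the same bound follows from Lemma 2. Add the corresponding bound for B. ∎

## VI. Exact solution for one day of memory

We now prove Theorem 1. First consider the strategies listed there. By (5) they have $w_A=w_B=0$ in every state, so $V\equiv0$. By (6), $u=0$ is a best reply to $v=0$, and a lone agent is indifferent. If $b=1$, Eq. (7) gives

$$
\Psi_A=\Psi_B=E\operatorname{sgn}T_{N-1,0}, \tag{8}
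$$

so $u=0$ is best whatever the lone agent does. These strategies are therefore equilibria.

For the converse, fix any equilibrium with memory one. All estimates below are uniform in $\lambda$ and in the equilibrium.

### A. The available punishment

Let $V_j$ be the value of $C_j$, and put

$$
V_*=\min_jV_j,\qquad g_j=V_j-V_*,\qquad\kappa=(1-\lambda)V_*\ge0 .
$$

The population average $\bar g=G-V_*$ is an even function of the attendance difference. The equilibrium condition and (1) become

$$
\kappa+g_a=\max_u\,[w_A+\lambda Eg],\qquad\kappa+\bar g=\Delta+\lambda E\bar g(S). \tag{9}
$$

In particular $R\le\kappa+\bar g$ in every state.

Let $D=\max\Delta$, and let $\Gamma=\max\bar g$ be attained at $s^*$. Eq. (9) at $s^*$ gives

$$
0\le\kappa\le\Delta(s^*)\le D<\delta .
$$

Now take a group with $g_j=0$ and let it toss coins. By Lemma 2, $\kappa\ge(1-\alpha)\delta+\alpha\lambda E_0g$. Since $\kappa<\delta$, this forces

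$$
\lambda E_0\,\bar g(S)=\lambda E_0\,g\le\kappa<\delta. \tag{10}
$$

This is the central inequality. It limits how much better the other states can be than the worst one, and the limit does not grow as $\lambda\to1$.

### B. Every state is nearly random

For $|s|\le2N\delta$, random choice gives $|S|=|s|$ with probability at least $(4e^{-1/\pi}-o(1))\delta$. So for these $s$, (10) implies

$$
\lambda\bar g(s)\le\tfrac14e^{1/\pi}+o(1)=0.343\ldots+o(1).
$$

At $s^*$ we have $\Gamma\le E[\delta-|S|/2N+\lambda\bar g(S)]$. The bracket is smaller than $\Gamma$ whenever $|S|>2N\delta$. It must therefore reach $\Gamma$ at some $|S|\le2N\delta$, which gives $\Gamma<0.35$.

What matters is that this number is below $1/2$. At $s^*$ we have $E|S|\le2N\delta$, so Lemma 3 gives $\operatorname{Var}S\ge N/4$. By (2), each outcome with $|S|\le4N\delta$ is then at most $C$ times as likely as under random choice. By Markov's inequality, the other outcomes have total probability at most $1/2$. Eqs. (9) and (10) yield $\Gamma\le D+C\kappa+\Gamma/2$, that is,

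$$
\Gamma\le CD\le C\delta. \tag{11}
$$

In every state, (9) gives $\Delta\ge-\Gamma$, and hence $E|S|=O(\sqrt N)$. Lemma 3 now gives $a|u|+b|v|=o(N)$ and $\operatorname{Var}S=(1-o(1))N$. By (3), $D=o(\delta)$, and then $\Gamma=o(\delta)$ by (11). Using $\Delta\ge-\Gamma$ and (3) once more, we conclude that in every state

$$
a|u|+b|v|=o(N),\qquad au+bv=o(\sqrt N). \tag{12}
$$

Also $g_j\le N\Gamma/j$. In particular $\|g\|:=\max_jg_j\le\sqrt N$.

### C. Every group of two or more tosses fair coins

Let $\Phi_A(u,v)$ and $\Phi_B(u,v)$ be the terms $\lambda Eg$ for the two groups. These, and $w_A,w_B$, are unchanged under $(u,v)\to(-u,-v)$. So their gradients vanish at the origin.

Let $r=\max(|u|,|v|)$. We claim that in equilibrium, for $a,b\ge2$,

$$
|\partial_u\Phi_A|+|\partial_v\Phi_B|\ge c\,ab\,N^{-3/2}\,r. \tag{13}
$$

By symmetry we may assume $u=r>0$. Group A could lower $u$, so $\Psi_A\le2\partial_u\Phi_A$. There are two cases.

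- If $v\ge r/2$, then (4), (6) and (12) give $\Psi_A\ge c\sqrt N\,r$, which implies (13).
- If $v<r/2$, group B could raise $v$, so $\Psi_B\ge2\partial_v\Phi_B$. By (12) and the local limit theorem, the tie probabilities in (7) are at least $c/\sqrt N$. Since $u-v\ge r/2$, Eq. (7) implies (13).

We next bound the left side of (13) from above, working on the segment from the origin to $(u,v)$. Split $g$ into its central part, supported on $N/4\le j\le3N/4$, and its outer part.

The outer part contributes only when $|S|>N/2$. A first or second derivative of its expectation is a sum of $O(N^2)$ expectations with at most two spins fixed. By (12) and Hoeffding's inequality, these derivatives are at most $e^{-cN}\|g\|$.

The central part is at most $4\Gamma$. Suppose $a,b\ge N/4$, so that $r=o(1)$. Differentiating the product weight $\prod_j\frac12(1+\bar x_jx_j)$ twice, where $\bar x_j=Ex_j$, multiplies it by a sum of products of two distinct variables $x_j/(1+\bar x_jx_j)$. These variables are independent and centred, with variance at most 2. So the second derivatives are $O(N\Gamma)=o(\sqrt N)$.

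The left side of (13) is therefore $o(\sqrt N)\,r$ when $a,b\ge N/4$, and this forces $r=0$.

In any state with $r=0$, Eqs. (9) and (10) give $\kappa+g_j=\lambda E_0g\le\kappa$, so $g_j=0$. The central part of $g$ thus vanishes identically. For all $a,b\ge2$, the left side of (13) is now at most $e^{-cN}r$, and again $r=0$. For $a=N$, Eqs. (4), (6) and (12) give $c\sqrt N|u|\le|\Psi_A|\le e^{-cN}|u|$, so $u=0$.

Only $a=N-1$, $b=1$ is left, and $g$ vanishes outside $C_1$ and $C_{N-1}$. By (12), $u$ is interior. Eqs. (4) and (8) give

$$
c\sqrt N|u|\le2|\partial_u\Phi_A|\le e^{-cN}\|g\|.
$$

At $u=0$, the law of each agent's next state is affine and even in $v$, and so equals its law under random choice. Changing 0 to $u$ changes this law by at most $N|u|$ in total variation. Hence, by (9) and (10),

$$
\|g\|\le N|u|(1+\|g\|)\le2N^{3/2}|u|.
$$

The last two inequalities force $u=0$. This proves Theorem 1. ∎

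## VII. Two days of memory

With two days of memory, a return to cooperation can be made to need two coincidences in a row. Punishments then last longer than (10) allows. In this section constants may depend on $h$ and $\gamma$, and $\tilde O$ hides powers of $\ln N$.

### A. The strategy

Put

$$
\ell=\ln N,\quad L=\lceil\ell^{3/2}\rceil,\quad\theta=\sqrt{\ell/L},\quad\epsilon=N^{-1+\gamma},\quad K=N^{1/2-\gamma}.
$$

Note that $\theta\to0$ and $1/(\theta\sqrt L)=o(\theta)$.

Call $k$ the *margin* of a day if the attendances are $M-k$ and $M+1+k$. Let $\phi_\mu$ be the Poisson law of mean $\mu$. For integers $k\in I=[L/2,3L/2]$, define

$$
\mu_k=k+1+L,\qquad Z_k=\{z:\phi_{\mu_k}(z)\ge\epsilon\}=[z_-,z_+].
$$

By Stirling's formula, $|z_\pm-\mu_k|$ is of order $\theta L$. So a net flow $z\in Z_k$ out of the majority restaurant makes it the minority, with new margin $z-k-1\in I$.

A two-day record is *active* in either of two cases:

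1. Yesterday's margin $k$ was in $I$, and the net flow since then lies in $Z_k$.
2. Yesterday's margin was in $[K/2,K]$, and today's margin is $L$.

All other records are *idle*. With $k$ now denoting today's margin, the strategy is as follows.

- At an active record, the minority stays. Each majority agent shifts with probability $\mu(k)/(M+1+k)$, where $|\mu(k)-\mu_k|\le1/\theta$.
- At an idle record with $k\in I$, each group uses a shift probability within $N^{-1/2-\gamma/2}$ of $1/2$, depending only on its size.
- At any other idle record, everyone tosses a fair coin.

The free parameters range over a compact box $\mathcal B$. Our estimates are uniform on $\mathcal B$.

We need some facts about the failure probability $q(\mu)=\sum_{z\notin Z_k}\phi_\mu(z)$ on the interval $\mathcal J=\{\mu:|\mu-\mu_k|\le\sqrt L\}$. Near either end of $Z_k$, a step outward multiplies $\phi_\mu$ by a factor between $1-C\theta$ and $1-c\theta$. Thus $\phi_{\mu_k}(z_\pm)=\epsilon(1+O(\theta))$. Moreover, $\phi_\mu(z_\pm)$ is within a constant factor of

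$$
\epsilon\exp[(\mu-\mu_k)(z_\pm-\mu_k)/\mu_k].
$$

Summing the geometric tails, $q=O(\epsilon/\theta)$ for $|\mu-\mu_k|\le1/\theta$, and $q\le\epsilon N^{o(1)}$ on $\mathcal J$. At each end of $\mathcal J$, the tail on that side is at least $\epsilon e^{c\sqrt\ell}$. Finally, $\partial_\mu\phi_\mu(z)=\phi_\mu(z-1)-\phi_\mu(z)$ gives

$$
q'(\mu)=\phi_\mu(z_+)-\phi_\mu(z_--1),\qquad q'(\mu_k)=O(\theta\epsilon),\qquad q''\ge c\theta\epsilon\ \text{ on }\mathcal J. \tag{14}
$$

### B. The expected pay-offs

An agent's value depends only on her group size and on whether the record is active. Denote the active values by $V_k^{maj}$ and $V_k^{min}$. All idle records with margin outside $I\cup[K/2,K]$ have one and the same value $V^0$.

**Lemma 4.**

(a) *$V^0=o(1)$, $V_k^{maj}=h+\frac14+o(1)$ and $V_k^{min}=h-\frac14+o(1)$.*

(b) *Every idle value is $V^0+\tilde O(N^{-1/2})$.*

(c) *Each of $V^{maj}_k$ and $V^{min}_k$ varies by $O(\epsilon/\theta)$ over $k$.*

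*Proof.* (a) Take the trial values $h\pm1/(2+2\lambda)$ for the majority and the minority at active records, and 0 at idle ones. Insert them in $V=w+\lambda EV$. The residual is $\tilde O(\epsilon)$ at active records, $\tilde O(N^{-1/2})$ at idle records with margin at most $K$, and zero elsewhere.

From any record, the next one is idle with margin at most $K$ with probability $O(N^{-\gamma})$. Since $1/(1-\lambda)=O(\sqrt N)$, the discounted sum of the residuals is $\tilde O(N^{-\gamma})$.

(b) Let $d$ be the largest $|V-V^0|$ at idle records. There $w=O(N^{-1/2})$, and the next record is active with probability $\tilde O(N^{-1/2})$. Subtracting the equation for $V^0$ gives $d\le\tilde O(N^{-1/2})+O(N^{-\gamma})\,d$.

(c) Up to $O(\epsilon/\theta)$, $V_k^{maj}$ equals $\frac12+\delta$ plus $\lambda$ times an average of $V^{min}_{k'}$ over the new margin $k'$. For every $k$, this average gives weight at least $c/\sqrt L$ to each $k'$ within $\sqrt L$ of $L$. So the range of $V^{maj}$ is at most $1-c$ times that of $V^{min}$, plus $O(\epsilon/\theta)$. The same holds with the roles exchanged. ∎

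### C. Best replies at active records

Let A be the minority. Let $U_A(z)$ and $U_B(z)$ be tomorrow's pay-off plus $\lambda(V-V^0)$, for an agent who is then in A or B, when the net flow is $z$. By Lemma 4,

$$
\begin{aligned}
U_A(z)&=J_A-J_A\mathbf 1(z\notin Z_k)+\mathbf 1(z\le k)+\xi_A(z),\\
U_B(z)&=J_B-(J_B-1)\mathbf 1(z\notin Z_k)-\mathbf 1(z\le k)+\xi_B(z).
\end{aligned}
$$

Here $J_A=h+\frac14+o(1)$ and $J_B=h+\frac34+o(1)$ do not depend on $z$. The errors $\xi_A,\xi_B$ are $O(\epsilon/\theta)$ on $Z_k$ and $\tilde O(N^{-1/2})$ outside it.

*The majority.* If it shifts with probability $\mu/b$, the number $X$ of movers is binomial. Up to a constant, its pay-off is

$$
F(\mu)=E\left[(1-X/b)\,U_B(X)+(X/b)\,U_A(X)\right].
$$

On $\mathcal J$ we may take $X$ to be Poisson, drop $X/b$, and drop the event $X\le k$, whose probability is at most $e^{-cL}$. This changes $F$, $F'$ and $F''$ by $\tilde O(1/N)$, because derivatives in $\mu$ are expectations of finite differences.

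On $\mathcal J$ we also have $E\xi_B(X)^2=O(\epsilon^2/\theta^2)$. Since $\sum_z(\partial_\mu^j\phi_\mu)^2/\phi_\mu=j!/\mu^j$, the Cauchy–Schwarz inequality bounds the first two derivatives of $E\xi_B(X)$ by $O(\epsilon/(\theta\sqrt L))=o(\theta\epsilon)$. Therefore

$$
F'=-(J_B-1)q'+o(\theta\epsilon),\qquad F''\le-c\theta\epsilon\quad\text{on }\mathcal J.
$$

By (14), $F$ has a unique maximizer $\hat\mu$ on $\mathcal J$, and

$$
\hat\mu=\mu_k+O(1),\qquad q'(\hat\mu)=o(\theta\epsilon). \tag{15}
$$

Outside $\mathcal J$, monotonicity of the binomial tails gives $F\le J_B+O(\epsilon/\theta)-c\epsilon e^{c\sqrt\ell}$. This is smaller than $F(\mu_k)=J_B+O(\epsilon/\theta)$. So $\hat\mu$ is the unique best reply.

*The minority.* Suppose the majority uses $\hat\mu$. Let $f(n)$ be the mean pay-off of the minority agents when exactly $n$ of them move. Any shift probability yields a mixture of the $f(n)$, so it is enough to show that $f(n)<f(0)$ for $n\ge1$.

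Let $q_n=\Pr(X-n\notin Z_k)$, with $X$ Poisson of mean $\hat\mu$ and law $\phi$. By (14) and (15),

$$
q_1-q_0=-q'(\hat\mu)+[\phi(z_-)-\phi(z_--1)]+[\phi(z_+)-\phi(z_++1)]\ge c\theta\epsilon .
$$

The sequence $1-q_n$ is log-concave, being a convolution of log-concave sequences. Hence $q_n-q_0\ge cn\theta\epsilon$ for $1\le n\le L/2$. The laws of $X-n$ and $X$ differ by $O(n/\sqrt L)$ in total variation, and $\Pr(X-n\le k)\le e^{-cL}$. So for these $n$,

$$
f(n)-f(0)\le-J_A(q_n-q_0)+O\!\Big(\frac{n\epsilon}{\theta\sqrt L}\Big)+\tilde O(N^{-1/2})(q_n+q_0)+\tilde O(N^{-1})<0 .
$$

For $n>L/2$, the net flow lies in $Z_k$ with probability $o(1)$. Then $f(n)\le1+o(1)$, whereas $f(0)=h+\frac14+o(1)$. This is where we need $h>3/4$.

### D. Best replies at idle records

By Lemma 4(b), the sum of $|V-V^0|$ over all idle outcomes $(x_1,S)$ is $\tilde O(N^{-\gamma})$. Let $\beta$ be the sum of $\lambda(V-V^0)$ over the active outcomes, so that $0\le\beta=\tilde O(1)$. Only margins up to $K$ contribute to either sum. Now let A be either group.

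*Margin at most $K$.* Put $u=2y/\sqrt N$, $v=2y'/\sqrt N$ and $\zeta=y+y'$. On $\mathcal B$ we have $|y'|\le\rho:=N^{-\gamma/2}$. For bounded $y$ and $|s|\le2K+1$, Fourier inversion gives

$$
\Pr(x_1=\pm1,\,S=s)=\delta\,[e^{-\zeta^2/2}+O(N^{-\gamma})].
$$

The Fourier integrand is bounded by $\exp(-cN\varphi^2+C\sqrt N|\varphi|)$ on $|\varphi|\le\pi/2$, also for bounded complex $y$. So the estimate holds for such $y$ and may be differentiated. We obtain $E\operatorname{sgn}T_{a-1,b}$ in the same way, by integrating the derivative given after (4). Then (5) yields

$$
\frac{F_A-\lambda V^0}{\delta}=1+(\beta-1)e^{-\zeta^2/2}-2y\int_0^\zeta e^{-t^2/2}dt+\tilde O(N^{-\gamma}), \tag{16}
$$

together with two derivatives in $y$, on any fixed interval $|y|\le y_0$.

For $\rho\le y\le y_0$ we have $\zeta\ge0$, and the derivative of the main term is at most $-2ye^{-\zeta^2/2}$. This dominates the error, so $F_A$ decreases there. Likewise $F_A$ increases on $[-y_0,-\rho]$. On $[-\rho,\rho]$, the second derivative of (16) is $-(\beta+3)+o(1)$.

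For $|y|\ge y_0$, with $y_0$ a large constant, Eq. (5) and Chebyshev's inequality give $w_A\le-\delta$. By (2), the rest of $F_A-\lambda V^0$ is at most $(\beta+o(1))\delta/2$. The total is below the value $(\beta+o(1))\delta$ at $y=0$.

So the best reply is unique and has $|y|\le\rho$. If the margin is not in $I$, then $v=0$ and $F_A$ is even in $u$, so the best reply is $u=0$.

*Margin above $K$.* Here $v=0$, $\beta=0$, and $F_A$ is even in $u$. If $a=1$, it is constant. If $a\ge2$, Eqs. (4) and (6) give

$$
w_A(u,0)\le-c|u|\min(1,a|u|/\sqrt N).
$$

For $a|u|\le\sqrt N$, the difference bounds of Sec. V A give $\partial_u^2\Pr(x_1=\pm1,S=s)=O(a/\sqrt N)$. The gain in continuation value over $u=0$ is then $o(au^2/\sqrt N)$. For $a|u|>\sqrt N$, that gain is $o(N^{-1/2})$ by (2), while $|u|>N^{-1/2}$. In both cases the loss exceeds the gain, so $u=0$ is a best reply.

### E. The equilibrium and its steady state

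Map each point of $\mathcal B$ to the best replies of the majority at active records, and of both groups at idle records with margin in $I$. These replies are unique, hence continuous, and we have shown that they lie in $\mathcal B$. Brouwer's theorem gives a fixed point. All the remaining best-reply conditions were verified above, so the fixed point is a day-by-day equilibrium.

An active record becomes idle with probability $\tilde O(\epsilon)$ per day. An idle record leads to an active one two days later with probability at least $cN^{-1/2-\gamma}$, through case 2 of the definition. Balancing these flows, the steady-state weight of idle records is $\tilde O(N^{-1/2+2\gamma})$.

The mean of $|S|$ is $O(L)$ after an active record and $O(\sqrt N)$ after an idle one. Hence $\langle|S|\rangle=\tilde O(N^{2\gamma})$, and Theorem 2 follows. ∎

## VIII. Short time horizons

To prove Theorem 3, let $G^*=\sup_\omega G(\omega)$. By (1), $G^*\le h\le h_0$. Since $V\ge0$, we have $R\le G^*$ after every record.

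If $\Delta(\omega)>0$, then $|ES|\le2N\delta$, and Lemma 3 gives $\operatorname{Var}S\ge(1-2G^*-o(1))N$. By (3),

$$
\sup_\omega\Delta\le\delta\left(1-\sqrt{1-2G^*}+o(1)\right)\le\delta\,(2G^*+o(1)).
$$

Eq. (1) now gives $G^*\le h_0(2G^*+o(1))$. As $2h_0<1$, we get $G^*=o(1)$. Therefore $\sup_\omega\Delta\le o(\delta)$, which is the assertion. ∎

## IX. Summary and concluding remarks

We have separated two ingredients of the co-action equilibrium: agreement among present companions, and commitment of future groups. For large $N$ and one day of memory, the first alone gives exactly random choice at every discount parameter. The large-$N$ strategy switches of [4] therefore depend on the second. The reason is that even the worst state returns to any well-balanced state too quickly for its loss to outweigh one stolen win.

With two days of memory, commitment can be dispensed with. The restaurants can win in turn at a horizon of order $\sqrt N$, and Theorem 3 shows that this order cannot be lowered.

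Some questions remain open. We have not computed $N_0$, and the calculation in Sec. III suggests that Theorem 1 may hold for small $N$ too. We have not determined the critical value of $h$ between $1/2$ and $3/4$, and Theorem 2 is proved only for fixed $h$. Finally, as in [4], the deviations considered are those of a whole restaurant. If agents also condition on their own earlier moves, a restaurant splits into smaller co-acting groups, and that game needs a separate analysis.
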